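# Observation noise need not remove the square root from safe spheres for LASSO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The RFNE sphere of Herzet and Malti remains safe for an inexact primal-dual pair because its radius is enlarged by $r_{\rm slack}$, the square root of the complementarity error. This paper studies how far this term can be reduced. For almost every observation, the smallest valid term is asymptotic to $r_{\rm slack}^2/\rho$ as $r_{\rm slack}\to0$, where $\rho$ is the distance to the nearest change of active set. On some dictionaries, however, this gain requires exponentially high precision even when the observation is noisy. With $n\ge 2m$ unit-norm atoms in $\mathbb R^m$ and Gaussian noise of standard deviation $\lambda$, the worst-case crossover occurs near $r_{\rm slack}=(n/m)^{-\lfloor m/2\rfloor}$. Our bounds agree up to a factor $C^m$ for odd $m$, and their exponents differ by one for even $m$. In particular, $O(\log(1/\epsilon))$ atoms suffice to force, with probability $0.95$, a radius $0.3\sqrt\epsilon$ on every safe sphere when the dictionary is only known to a small precision $\epsilon$.

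***Index Terms*—** LASSO, screening techniques, finite precision, lower bounds.

## 1. INTRODUCTION

We consider the nonnegative LASSO problem

$$x^\star\in\arg\min_{x\ge0}\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_1,\tag{1}$$

where $y\in\mathbb R^m$ and the dictionary $A=[a_1,\dots,a_n]$ has atoms of unit Euclidean norm. Safe screening [1] certifies zeros of $x^\star$ before (1) is solved, usually by enclosing the dual solution in a sphere [2, 3].

Herzet and Malti [4] pointed out that spheres derived from firm non-expansiveness (FNE) rely on exact complementary slackness, which numerical solvers do not deliver. Their robust version, RFNE, adds the square root of the complementarity error to the radius, and so gives up half of the solver's digits. This square root is still present in the RYU ball [5], which subsumes the earlier safe balls.

For monotone complementarity problems, such a square root is needed in general [6] and can be dropped in nondegenerate cases [7]. Since noise in $y$ removes degeneracy, one may hope for much smaller spheres on noisy data.

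In this paper, we measure what noise provides. We find the best slack term exactly for small errors (Theorem 1) and bound it for every dictionary with $2\le m\le n$ under Gaussian noise (Theorem 2). Our main result (Theorem 3) is a dictionary, with a signal of polynomial size, on which the slack term of RFNE typically cannot even be halved until it is exponentially small. Finally, we show that a test using one approximate solution per atom, instead of a sphere, avoids the exponential factor (Theorem 4).

## 2. SOME DUALITY CONSIDERATIONS

Dividing $y$ and $x$ by $\lambda$, we take $\lambda=1$ throughout. Let $s_i(\theta)=1-a_i^T\theta$ and

$$\mathcal D=\{\theta:s(\theta)\ge0\},\qquad \mathrm{acts}(\theta)=\{i:s_i(\theta)=0\}.$$

The dual solution $\theta^\star=\theta^\star(y)$ is the projection of $y$ onto $\mathcal D$. A pair $(x,\theta)$ is *feasible* if $x\ge0$ and $\theta\in\mathcal D$. A feasible pair is optimal if and only if

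$$x^Ts(\theta)=0,\qquad y=\theta+Ax.\tag{2}$$

Since $A^T(\tilde\theta-\theta)=s(\theta)-s(\tilde\theta)$, any two pairs satisfy

$$\langle\tilde\theta-\theta,A\tilde x-Ax\rangle=\tilde x^Ts(\theta)+x^Ts(\tilde\theta)-\tilde x^Ts(\tilde\theta)-x^Ts(\theta).\tag{3}$$

## 3. SPHERE TESTS WITH A SLACK TERM

A sphere $S(q,R)=\{\theta:\|\theta-q\|\le R\}$ is safe if it contains $\theta^\star$. The associated test discards atom $i$ when $a_i^Tq+R<1$. For a feasible pair, let $y'=\theta+Ax$ and

$$q_{\rm fne}=\theta+\tfrac12(y-y'),\qquad r_{\rm fne}=\tfrac12\|y-y'\|,\qquad r_{\rm slack}=\sqrt{x^Ts(\theta)}.$$

Theorem 2 of [4] states that $S(q_{\rm fne},r_{\rm fne}+r_{\rm slack})$ is safe. Taking $(\tilde x,\tilde\theta)=(x^\star,\theta^\star)$ in (3) gives

$$\|\theta^\star-q_{\rm fne}\|^2+x^{\star T}s(\theta)+x^Ts(\theta^\star)=r_{\rm fne}^2+r_{\rm slack}^2.\tag{4}$$

The radius $(r_{\rm fne}^2+r_{\rm slack}^2)^{1/2}$ is therefore also safe. This is the RYU ball [5], and it improves on the RFNE radius by a factor of at most $\sqrt2$. Related dome regions appear in [8, 9].

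To study larger improvements, we define the *optimal slack term*

$$E(y,r)=\sup\big\{\|\theta^\star-q_{\rm fne}\|-r_{\rm fne}\ :\ (x,\theta)\text{ feasible},\ r_{\rm slack}\le r\big\}.$$

It is the smallest number that can replace $r_{\rm slack}$ in RFNE for all pairs with $r_{\rm slack}\le r$, even if it is tuned to $A$ and $y$. By (4), $0\le E(y,r)\le r$.

**Lemma 1.** *The function $r\mapsto E(y,r)/r^2$ is nonincreasing.*

All proofs are gathered in section 8.

## 4. THE OPTIMAL SLACK TERM

Let $\rho(y)$ be the distance from $y$ to the set of observations whose dual solution has a different active set.

**Theorem 1.** *For any $A$, $y$ and $r\ge0$,*

$$E(y,r)\,\big(E(y,r)+\rho(y)\big)\le r^2.\tag{5}$$

*If $\rho(y)>0$, equality holds for all sufficiently small $r$.*

A bound of order $r^2$ is to be expected from [7]; Theorem 1 identifies its exact constant. The quantity $\rho$ is a relative of the stability support of Bastounis, Cucker and Hansen [10], who perturb both $y$ and $A$. Noise keeps $\rho$ away from zero, uniformly over dictionaries:

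**Theorem 2.** *Let $2\le m\le n$, $\eta\in(0,1)$ and $y\sim\mathcal N(\bar y,\sigma^2I)$. For any $A$ and $\bar y$, with probability at least $1-\eta$,*

$$\rho(y)\ge\rho_0\triangleq\frac{\eta\sigma}{4m^{3/2}}\Big(\frac{49n}{m}\Big)^{-\lfloor m/2\rfloor},$$

*and hence $E(y,r)\le\min\{r,r^2/\rho_0\}$ for all $r$.*

The proof is a union bound over all the faces of $\mathcal D$, counted by the upper bound theorem [11]. The next section shows that this crude argument is nearly tight.

## 5. A DICTIONARY THAT KEEPS THE SQUARE ROOT

**Theorem 3.** *Let $L\ge1$ and $M\ge2$ be integers with $M^L\ge4000$. Set*

$$m=2L+1,\qquad n=L(M+1)+1,\qquad r_0=120\,M^{-L}.$$

*There are $A\in\mathbb R^{m\times n}$ with unit-norm atoms and $\bar y$ with $\|\bar y\|\le10^6m^4$ such that the following holds for $y\sim\mathcal N(\bar y,I)$.*

*(a) For each $r\in(0,0.03]$, with probability at least $0.95$,*

$$E(y,r)\ge0.6\,\min\{r,\ r^2/r_0\}.$$

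*(b) For each $r\in[r_0,0.03]$, with probability at least $0.95$, there is a unit-norm dictionary $A'$, depending on $y$, with $\max_i\|a_i'-a_i\|\le r^2$, whose dual solution at $y$ is at distance at least $0.6\,r$ from $\theta^\star(y)$.*

To compare with Theorem 2, let $m\ge3$ and $n\ge2m$, and take $L=\lfloor(m-1)/2\rfloor$ and $M=\lceil n/m\rceil$. If $M^L\ge4000$, repeating atoms and possibly adding a zero row gives an $m\times n$ example with

$$r_0\le120\,(n/m)^{-\lfloor(m-1)/2\rfloor}.$$

For odd $m$, $\sigma=1$ and fixed $\eta$, this is within a factor $C^m$ of $\rho_0$. The dimensions $128\times512$ used in [4] accommodate $L=63$ and $M=7$, which gives $r_0<10^{-51}$. By (5), we also have $\rho(y)\le2r_0$ with probability $0.95$: an exponentially small change of a typical observation modifies the active set.

Part (b) does not restrict the center of the sphere or the cost of computing it. Suppose that the atoms are known only to precision $\epsilon=r^2$. With probability $0.95$, every region that is safe for all compatible dictionaries then has diameter at least $0.6\sqrt\epsilon$. With $M=2$, this requires only $O(\log(1/\epsilon))$ atoms.

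We now describe the example. Let

$$W=10^6L^3,\qquad \ell_j=2M^{1-j},\qquad h_j=\ell_j^2/W,\qquad \kappa_k=-1+2k/M.$$

Write $\xi\in\mathbb R^{2L}$ as $(u,v_1,\dots,v_L,w_2,\dots,w_L)$, with the conventions $w_1=h_1u/2$ and $w_{L+1}=0$. Let $\Pi$ be the polyhedron defined by

$$g_{jk}^T\xi\triangleq v_j+(-1)^kw_{j+1}+\kappa_kw_j\ \le\ b_{jk}\triangleq1+\tfrac12h_j\kappa_k^2\tag{6}$$

for $1\le j\le L$ and $0\le k\le M$. We call $j$ the *level*. The atoms, in $\mathbb R\times\mathbb R^{2L}$, are $a_0=(1,0)$ and the stereographic lifts $a_{jk}=a(g_{jk},b_{jk})$, where

$$a(g,b)=\frac{(\|g\|^2-b^2,\ 2bg)}{\|g\|^2+b^2}.$$

The mean observation is $\bar y=(5LW,\bar\zeta)$, with $\bar\zeta_u=\bar\zeta_{w_j}=0$ and $\bar\zeta_{v_j}=1+W+14L(L-j)$.

Each level folds an interval $M$ times, so that $L$ levels approximate a parabola with about $M^L$ segments. The offsets $14L(L-j)$ keep the folds in place under noise. As a result, the projection typically halves displacements in the coordinate $u$, down to the scale $M^{-L}$.

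The folding idea comes from Ben-Tal and Nemirovski [12], and the sawtooth expansion of the parabola from Yarotsky [13]; see [14] for its use in linear constraints. Polytopes with shadows of the order allowed by the upper bound theorem are built in [15], and large shadows that resist certain perturbations in [16, 17]. For LASSO, the path is exponentially long in the worst case [18] and polynomially long when a tall dictionary is randomly perturbed [19]. Theorem 3 needs more than a count of faces: it controls distances at every scale, with unit-norm atoms and a polynomial signal-to-noise ratio.

## 6. SHIFTED TESTS

Theorem 3 limits how well $\theta^\star$ can be located. Zeros can nevertheless be certified more finely if the observation is shifted along the tested atom.

**Theorem 4.** *Let $\tau>0$, let $(x,\theta)$ be feasible, and compute $r_{\rm fne}$ for the observation $y+\tau a_i$. Then every solution $x^\star$ at $y$ satisfies*

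$$\tau s_i(\theta)>r_{\rm fne}^2+r_{\rm slack}^2\ \Rightarrow\ x^\star(i)=0.\tag{7}$$

*Moreover, let $y\sim\mathcal N(\bar y,\sigma^2I)$, $\eta\in(0,1)$, $\tau=\eta\sigma/n$ and $r>0$. With probability at least $1-\eta$, every atom with $s_i(\theta^\star(y))>2nr^2/(\eta\sigma)$ passes (7) with any pair such that $r_{\rm fne}^2+r_{\rm slack}^2\le r^2$.*

The test is always safe, and noise is only used to bound its resolution. It is expensive, because each atom needs its own pair. Tests without a safe region were proposed in [20], and the probabilistic step is an isolation argument in the spirit of [21].

**Corollary 1.** *In the example of Theorem 3, let $L,M\to\infty$. With probability at least $0.9$, both of the following hold.*

*(i) Every safe sphere of radius at least $0.3\,r_0$ discards at most $(\frac12+o(1))n$ atoms. This covers RFNE with any slack term of at least $E(y,r_0)$, and every sphere that is safe for all unit-norm dictionaries within $r_0^2$ of $A$.*

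*(ii) Test (7), with $\tau=1/(20n)$ and pairs such that $r_{\rm fne}^2+r_{\rm slack}^2\le r_0^2$, discards $(1-o(1))n$ atoms.*

## 7. CONCLUSIONS

For almost every observation, the slack term of RFNE can be made asymptotically linear in the complementarity error. We located the worst-case precision at which this happens under Gaussian noise, up to a factor $C^m$ in odd dimension. In even dimension, a gap of one remains in the exponent. Our example is built for the purpose and says nothing about random dictionaries, and its constants are not optimized.

## 8. APPENDIX

**Proof of Lemma 1.** Take a feasible pair with $\|\theta^\star-q_{\rm fne}\|\ge r_{\rm fne}$, and replace it by $\alpha(x,\theta)+(1-\alpha)(x^\star,\theta^\star)$ with $\alpha\in(0,1]$. Both $\|\theta^\star-q_{\rm fne}\|$ and $r_{\rm fne}$ are multiplied by $\alpha$. By (4), the new complementarity error is

$$\alpha^2r_{\rm slack}^2+\alpha(1-\alpha)\big(x^{\star T}s(\theta)+x^Ts(\theta^\star)\big)\le\alpha r_{\rm slack}^2.$$

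Hence $E(y,\sqrt\alpha\,r)\ge\alpha E(y,r)$. $\square$

**Proof of Theorem 1.** Let $\mathcal I=\mathrm{acts}(\theta^\star)$, $N=\mathrm{cone}\{a_i:i\in\mathcal I\}$ and $\nu=y-\theta^\star\in N$. Let $P$ be the orthogonal projector onto the span of $N$, and $Q=I-P$.

By (2), the observation $y+z$ has active set $\mathcal I$ if and only if $\nu+Pz\in N$ and $s_j(\theta^\star+Qz)>0$ for all $j\notin\mathcal I$. In that case, $\theta^\star(y+z)=\theta^\star+Qz$. Thus $\rho=\min\{\rho_1,\rho_2\}$, where

$$\rho_1=\min_{j\notin\mathcal I,\ Qa_j\ne0}\frac{s_j(\theta^\star)}{\|Qa_j\|},\qquad \rho_2=\mathrm{dist}(\nu,\ \mathrm{span}(N)\setminus N).$$

At least one of these is finite: $\rho_1$ if $\mathcal I=\emptyset$, and $\rho_2$ otherwise, since $-a_i\notin N$ for $i\in\mathcal I$.

Take a feasible pair, and set $d=(y-y')/2$ and $p=\theta^\star-q_{\rm fne}$. For $\|z\|\le\rho$, we have $\theta^\star(y+z)=\theta^\star+Qz$ by continuity. Applying (3) with an optimal pair at $y+z$ gives

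$$-r_{\rm slack}^2\le\langle d+p+Qz,\ d-p+Pz\rangle=\|d\|^2-\|p\|^2+\langle z,\ d+(P-Q)p\rangle.$$

We minimize over $z$. Since $P-Q$ is an isometry, $\|d+(P-Q)p\|\ge\|p\|-\|d\|$. Therefore

$$(\|p\|-\|d\|)(\|p\|+\|d\|+\rho)\le r_{\rm slack}^2,$$

which proves (5).

Now let $\rho>0$. For each small $\delta>0$, we construct a feasible pair with $r_{\rm fne}=0$, $\|\theta-\theta^\star\|=\delta$ and $r_{\rm slack}^2=\delta(\delta+\rho)$. This gives equality in (5).

If $\rho=\rho_1$, attained at $j$, set $\gamma=\delta/\|Qa_j\|$ and $\theta=\theta^\star-\gamma Qa_j$. For small $\delta$, this point is in $\mathcal D$ and has active set $\mathcal I$. Moreover $y-\theta=(\nu-\gamma Pa_j)+\gamma a_j$, and the first term lies in $N$. The corresponding $x\ge0$ has $x^Ts(\theta)=\gamma s_j(\theta)=\delta(\rho+\delta)$.

If $\rho=\rho_2$, let $e\in\mathrm{span}(N)$ be the inner unit normal of a facet of $N$ with $e^T\nu=\rho$. Set $\theta=\theta^\star-\delta e$. Then $s_i(\theta)=\delta a_i^Te\ge0$ on $\mathcal I$, so $\theta\in\mathcal D$ for small $\delta$. Also $\nu+\delta e=Ax$ for some $x\ge0$ supported on $\mathcal I$, and $x^Ts(\theta)=\delta e^TAx=\delta(\rho+\delta)$. $\square$

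**Proof of Theorem 2.** The observations with active set $\mathcal I$ form the convex set

$$C_{\mathcal I}=\{\theta\in\mathcal D:\mathrm{acts}(\theta)=\mathcal I\}+\mathrm{cone}\{a_i:i\in\mathcal I\}.$$

If $y\in C_{\mathcal I}$ and $\rho(y)<t$, one of the $2m$ points $y\pm t\sqrt m\,e_i$ is outside $C_{\mathcal I}$, because their convex hull contains $S(y,t)$. For a given $i$ and sign, this confines $y$ to an interval of length at most $t\sqrt m$ on each line parallel to $e_i$. If $f$ is the number of active sets, we obtain

$$\mathbb P(\rho(y)<t)\le f\cdot2m\cdot\frac{t\sqrt m}{\sigma\sqrt{2\pi}}\le\frac{fm^{3/2}t}{\sigma}.$$

Distinct active sets give distinct proper, possibly empty, faces $\mathrm{conv}\{a_i:i\in\mathcal I\}$ of $\mathrm{conv}\{0,a_1,\dots,a_n\}$. This polytope has dimension $d\le m$ and $n'\le n+1$ vertices. By [11], it has no more faces than the cyclic polytope with these parameters, which is simplicial and has

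$$\binom{n'-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{n'-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}$$

facets. With $k=\lfloor m/2\rfloor\ge m/3$, it follows that

$$f\le2^{m+1}\sum_{i\le k}\binom{n+1}{i}\le4\Big(\frac{4\mathrm e(n+1)}k\Big)^k\le4\Big(\frac{49n}m\Big)^k.$$

Taking $t=\rho_0$ and using (5) concludes the proof. $\square$

**Proof of Theorem 3.** We have $\|\bar y\|\le7LW\le10^6m^4$. Write $y=(y_0,\zeta)$. Outside an event of probability at most $4L\mathrm e^{-8L^2}<0.002$, every coordinate other than $\zeta_u$ is within $4L$ of its mean. We fix such values, so that only $\zeta_u\sim\mathcal N(0,1)$ remains random. With $\omega_j=\zeta_{v_j}-1-W$, we then have

$$|\omega_j|\le14L^2,\quad\omega_j-\omega_{j+1}\ge6L,\quad|\zeta_{w_j}|\le4L,\quad y_0\ge1+4LW.\tag{8}$$

*Step 1: from $\Pi$ to LASSO.* This step holds for arbitrary offsets $b_{jk}\in[0.9,1.1]$. Note that $1\le\|g_{jk}\|^2\le3$. For $\theta=(1,\xi)$,

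$$s_{jk}(\theta)=c_{jk}\,(b_{jk}-g_{jk}^T\xi),\qquad c_{jk}=\frac{2b_{jk}}{\|g_{jk}\|^2+b_{jk}^2}\in[0.4,1].\tag{9}$$

Suppose that $\xi$ is the projection of $\zeta$ onto $\Pi$. Then $\zeta-\xi=\sum\mu_{jk}g_{jk}$, with $\mu\ge0$ supported on tight constraints. Set

$$x_{jk}=\frac{\mu_{jk}}{c_{jk}},\qquad x_0=y_0-1-\sum\mu_{jk}\frac{\|g_{jk}\|^2-b_{jk}^2}{2b_{jk}}\ \ge\ y_0-1-2\sum\mu_{jk}.$$

If $\sum\mu_{jk}\le2LW$, then $x\ge0$ and (2) holds, so $\theta^\star(y)=(1,\xi)$.

*Step 2: a curve in $\Pi$.* Let

$$\Lambda_k(t)=\kappa_kt-\tfrac12\kappa_k^2=\tfrac12t^2-\tfrac12(t-\kappa_k)^2.$$

Define the continuous sawtooth $T:[-1,1]\to[-1,1]$ by $T(t)=(-1)^kM(t-\kappa_k-1/M)$ on $[\kappa_k,\kappa_{k+1}]$. On the same interval, set

$$\Phi_j=\tfrac12(\Lambda_k+\Lambda_{k+1})=\frac{t^2}2-\frac{T(t)^2+1}{2M^2}\quad(j<L),$$

and let $\Phi_L=\max_k\Lambda_k$. Wherever the derivative exists, $|\Phi_j'|\le1$ and $|\Phi_j'(t)-t|\le1/M$. Also $|\Phi_j|\le1/2$.

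For $u\in[-2,2]$, define $\Gamma(u)\in\mathbb R^{2L}$ by

$$t_1=u/2,\quad t_{j+1}=T(t_j),\quad w_j=h_jt_j,\quad V_j=h_j\Phi_j(t_j),\quad v_j=1-V_j.$$

If $j<L$ and $t_j\in[\kappa_k,\kappa_{k+1}]$, then $w_{j+1}=(-1)^kh_j(\Lambda_{k+1}-\Lambda_k)(t_j)/2$. Substituting in (6) gives

$$b_{ji}-g_{ji}^T\Gamma(u)=\tfrac12h_j\big[(t_j-\kappa_i)^2-(t_j-\kappa_{i^*})^2\big]\ge0.\tag{10}$$

Here $i^*\in\{k,k+1\}$ has the parity of $i$, so $\kappa_{i^*}$ is a nearest node of that parity. For $j=L$, (10) holds with $\kappa_{i^*}$ a nearest node. In both cases $|t_j-\kappa_{i^*}|\le2/M$. In particular, $\Gamma(u)\in\Pi$.

*Step 3: the projection lies on the curve.* We claim that $\Gamma(u)$ is the closest point to $\zeta$ among the points of $\Pi$ with first coordinate $u$. The optimality conditions ask for $\mu\ge0$, supported on tight constraints, such that

$$\sum_k\mu_{jk}=W_j\triangleq W+\omega_j+V_j,\tag{11}$$

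$$\sum_k(-1)^k\mu_{jk}=\zeta_{w_{j+1}}-w_{j+1}-\sum_k\kappa_k\mu_{j+1,k}\quad(j<L).\tag{12}$$

Put the mass $W_L>0$ on a tight constraint of level $L$, and proceed by decreasing $j$. By (8), the right side of (12) has absolute value at most $W_{j+1}+4L+h_1\le W_j$. Level $j$ has a tight constraint of each parity, so (11) and (12) have a nonnegative solution. This proves the claim.

The function $\Psi(u)=\frac12\|\Gamma(u)-\zeta\|^2$ is therefore a partial minimum of a convex function, and is convex. Let $Z=\Psi'+\zeta_u$, which does not depend on $\zeta_u$, and write $Z[u]=[Z(u^-),Z(u^+)]$ for the interval between its one-sided limits. If $|u|<2$ and $\zeta_u\in Z[u]$, then $\Gamma(u)$ is the projection of $\zeta$ onto $\Pi$. Its multipliers obey (11), so they sum to at most $2LW$. By Step 1,

$$|u|<2,\ \ \zeta_u\in Z[u]\quad\Rightarrow\quad\theta^\star(y)=(1,\Gamma(u)).\tag{13}$$

*Step 4: $Z$ has slope close to $2$.* The sum of the $V_j$ telescopes:

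$$W\sum_jV_j=\text{const}+\tfrac12u^2-\tfrac12\ell_L^2\min_k(t_L-\kappa_k)^2.$$

Since $|t_j'|=1/\ell_j$, we get $Z=2u+B+\sum_jG_j$ outside a finite set, where $|B|\le\ell_{L+1}$ and

$$G_j=(\omega_j+V_j)V_j'+(w_j-\zeta_{w_j})w_j'.$$

The second term is absent for $j=1$. Let $\chi=20L^2/W=2\cdot10^{-5}/L$. From $|V_j'|,|w_j'|\le\ell_j/W$ and (8), we have $|G_j|\le\chi\ell_j$. In particular, $|Z-2u|<0.01$.

Let $U_i=\{-2+2k\ell_i:0\le k\le M^{i-1}\}$ for $1\le i\le L$. These grids are nested, and $t_j$ is a node exactly when $u\in U_{j+1}$, for $j<L$. Let $K\subset(-2,2)$ be a closed interval that avoids $U_i$. We claim that, for $u,\tilde u\in K$, $z\in Z[u]$ and $\tilde z\in Z[\tilde u]$,

$$|z-\tilde z-2(u-\tilde u)|\le2\ell_{L+1}+\chi\,(2|K|+6\ell_{i+1}).\tag{14}$$

Indeed, on $K$, the derivative $w_j'$ is constant for $j\le i$, and $V_j'$ is constant for $j<i$. The oscillation of $\sum_jG_j$ thus has three sources.

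- The derivative $V_i'$ varies by at most $(\ell_i/W)(|K|/\ell_i+2/M)$. This contributes at most $\chi(|K|+2\ell_{i+1})$.
- The factors $V_j$ and $w_j$ with $j\le i$ contribute at most $2|K|\sum_j\ell_j^2/W^2\le\chi|K|$.
- The levels $j>i$ contribute at most $2\chi\sum_{j>i}\ell_j\le4\chi\ell_{i+1}$.

Adding $2\ell_{L+1}$ for $B$ gives (14). One-sided limits at the endpoints are covered by enlarging $K$ slightly and passing to the limit.

*Step 5: a typical solution avoids the coarse grids.* Fix $r\in[r_0,0.03]$ and set $\delta=2r/3$, so that $40\ell_{L+1}\le\delta\le0.02$. Let $J$ be the largest $j\le L$ with $\ell_j\ge100\delta$. Then $\ell_{J+1}\le100\delta$.

With probability above $0.997$, we have $|\zeta_u|\le3$. In that case $\zeta_u\in Z[u^\star]$ for some $u^\star$ with $|u^\star|\le1.51$.

Each interior point $p$ of $U_J$ lies in $U_i\setminus U_{i-1}$ for some $2\le i\le J$, and $[p-\delta,p+\delta]$ avoids $U_{i-1}$. By (14), the values of $\zeta_u$ for which $|u^\star-p|\le\delta$ lie in an interval of length $5\delta+6\chi\ell_i$. Since $U_i$ has fewer than $2/\ell_i$ interior points, these intervals have total length at most

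$$10\delta/\ell_J+12\chi L<0.101.$$

Their Gaussian measure is below $0.041$. Adding the three failure probabilities, we find that, with probability at least $0.95$, the interval $K=[u^\star-\delta,u^\star+\delta]\subset(-2,2)$ avoids $U_J$. We work on this event from now on.

*Step 6: proof of (a).* Let $u_\pm=u^\star\pm\delta$, and obtain $y_\pm$ from $y$ by replacing $\zeta_u$ with some $z_\pm\in Z[u_\pm]$. By (13), the dual solutions at $y_\pm$ are $\theta_\pm=(1,\Gamma(u_\pm))$. Let $x_\pm$ be the corresponding primal solutions. By (14),

$$|z_\pm-\zeta_u\mp2\delta|\le\delta/20+604\chi\delta\le0.07\,\delta.$$

The vector $\Delta=\theta_+-\theta_-$ has $u$-coordinate $2\delta$, and its other coordinates have total norm at most $7\delta/W$. Hence

$$\|y_+-y-\Delta\|\le\delta/10,\qquad\|y-y_--\Delta\|\le\delta/10.\tag{15}$$

Consider the crossed pairs $(x_+,\theta_-)$ and $(x_-,\theta_+)$. Both are feasible, and (15) says that both have $2r_{\rm fne}\le\delta/10$ at $y$. Both therefore satisfy

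$$\|\theta^\star-q_{\rm fne}\|-r_{\rm fne}\ge\|\theta^\star-\theta_\mp\|-2r_{\rm fne}\ge0.9\,\delta=0.6\,r.$$

By (3), their two values of $r_{\rm slack}^2$ add up to

$$\langle\Delta,\ y_+-y_--\Delta\rangle\le2\delta\cdot4.2\,\delta-4\delta^2=4.4\,\delta^2\le2r^2.$$

One of the pairs thus has $r_{\rm slack}\le r$, and $E(y,r)\ge0.6\,r$. The case $r<r_0$ follows from the case $r=r_0$ and Lemma 1.

*Step 7: proof of (b).* For each constraint that is tight at $\Gamma(u_+)$, lower its offset to $b_{jk}'=g_{jk}^T\Gamma(u_-)$. Keep the other offsets. Let $A'$ consist of $a_0$ and the atoms $a(g_{jk},b_{jk}')$.

For $j<J$, the value $t_j$ stays strictly between two consecutive nodes on $K$. By (10), the tight constraints of that level are the same at $u_+$ and $u_-$, so no offset changes. For $j\ge J$, tightness at $u_+$ gives $|t_j(u_-)-\kappa_k|\le2/M+2\delta/\ell_j$. By (10) again,

$$0\le b_{jk}-b_{jk}'\le\frac2W(\ell_{j+1}+\delta)^2\le\frac{2(101\delta)^2}W\le\frac{r^2}2.$$

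The map $b\mapsto a(g,b)$ has speed $2\|g\|/(\|g\|^2+b^2)\le2$, so every atom moves by at most $r^2$.

The point $\Gamma(u_-)$ lies in the modified polyhedron, and it is tight on the support of the multipliers of $\Gamma(u_+)$. Step 1, with these multipliers, shows that $\theta_-$ is the dual solution for $A'$ at the observation $y_+-\Delta$. By (15) and non-expansiveness, the dual solution for $A'$ at $y$ is within $\delta/10$ of $\theta_-$. Its distance to $\theta^\star$ is therefore at least $0.9\,\delta=0.6\,r$. $\square$

**Proof of Theorem 4.** If $x^\star(i)>0$, then $(x^\star+\tau e_i,\theta^\star)$ is optimal at $y+\tau a_i$ by (2). Identity (4) at that observation gives $\tau s_i(\theta)\le r_{\rm fne}^2+r_{\rm slack}^2$. This proves (7).

Next, let $\gamma(t)=s_i(\theta^\star(y+ta_i))$. This function is nonincreasing because projections are monotone. At the observation $y+2\tau a_i$, the pair $(x+\tau e_i,\theta)$ has the same $r_{\rm fne}$, and its complementarity error is larger by $\tau s_i(\theta)$. Hence (4) gives

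$$\tau\gamma(2\tau)\le r^2+\tau s_i(\theta).$$

The atom therefore passes (7) whenever $\gamma(2\tau)>2r^2/\tau$. On each line parallel to $a_i$, the observations with $\gamma(0)>2r^2/\tau\ge\gamma(2\tau)$ form an interval of length at most $2\tau$. This event has probability at most $2\tau/(\sigma\sqrt{2\pi})\le\eta/n$, and a union bound over the atoms concludes the proof. $\square$

**Proof of Corollary 1.** We intersect the event of Step 5, for $r=r_0$, with the event of Theorem 4, for $\eta=0.05$. Steps 6 and 7 show that the two families of spheres named in (i) have radius at least $0.3\,r_0$.

Let $S(q,R)$ be safe with $R\ge0.3\,r_0$, and write $\theta^\star=q+Re$ with $\|e\|\le1$. For $j\ge L/2+1$, (9) and (10) give

$$s_{jk}(\theta^\star)\le2h_j\le8M^{-L}/W\le10^{-6}R.$$

If such an atom is discarded, then $R(1-a_{jk}^Te)<s_{jk}(\theta^\star)$, so $\|a_{jk}-e\|^2<2\cdot10^{-6}$. Atoms of different levels are at distance at least $0.4$, because the $v_j$-coordinate equals $c_{jk}$ on level $j$ and zero elsewhere. At most one of these $\lfloor L/2\rfloor$ levels can therefore lose atoms. At least $(\lfloor L/2\rfloor-1)(M+1)$ atoms remain, which proves (i).

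On each level, all but at most four atoms have $|t_j-\kappa_k|\ge4/M$. By (9) and (10), they satisfy $s_{jk}(\theta^\star)\ge2h_{j+1}=8M^{-2j}/W$. This exceeds the threshold $40nr_0^2$ of Theorem 4 as soon as $M^{2(L-j)}>72000\,nW$, which excludes $O(\log L)$ levels. Only $O(L+M\log L)=o(n)$ atoms remain, which proves (ii). $\square$
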